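# How fast does the maximum entropy capacity control policy learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the learning speed of the maximum entropy (ME) policy of Maglaras and Eren for the two fare-class problem with censored sales. Low-fare demand is ample. High-fare demand is bounded and has a positive continuous density near the critical fractile. Let $\rho$ be its hazard rate at the optimal protection level, times the distance from that level to the top of the assumed support. With continuous demand, the policy almost surely ends up underprotecting, by
$$\exp\Big(-(1+o(1))\sqrt{2\log(1+\rho)\log k}\Big)$$
after $k$ flights. Its regret over $T$ flights is therefore $T^{1-o(1)}$. When demand is discretized into $S$ values and $S$ is large, the same law holds with high probability for the first $S^{1-\varepsilon}$ flights. After that there is a threshold at $\rho=1$. For fixed $\beta\in(0,1)$, eliminating shortfalls of more than $S^\beta$ seats takes polynomially many flights if $\rho>1$, and $\exp(\Theta(\log^2S))$ flights if $\rho<1$. We identify the constant in the exponent.

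**Keywords:** Revenue management, censored demand, maximum entropy distributions, spiral down, rate of convergence, regret.

## 1. Introduction

A seller who forecasts demand from sales must decide what each sell-out says about the demand that was turned away. A poor rule can make forecasts and inventory levels drag each other down, the "spiral down" effect analyzed by Cooper et al. (2006). Maglaras and Eren (2010) proposed using the distribution of largest entropy that is consistent with all past sales.

Their setting is the repeated Littlewood problem. Before each flight, an airline protects some seats for high-fare customers, and it sets this number at the critical fractile of its current forecast. For discrete demand, and under a condition on the support, they prove that the protection levels converge to the optimum. In their numerical example the policy is about as fast as one that sees uncensored demand. They leave revenue loss unexamined.

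This paper asks how long an early, low protection level keeps distorting the ME forecast. We find that it can do so long enough to rule out every polynomial rate of convergence.

**Background on maximum entropy uncensoring:** A sell-out at level $\ell$ supplies one unit of mass, which may be placed anywhere above $\ell$. One might expect ME to spread that unit over the whole upper range. But ME flattens the *pooled* forecast. When later sell-outs already fill the upper range, a rare old sell-out is placed just above the level at which it occurred. It then counts as evidence of low demand.

**Main results:** We assume ample low-fare demand, and bounded high-fare demand with a positive continuous density near the critical fractile. The relevant parameter $\rho$ is the ratio of that density to the density of a flat upper tail.

1. For continuous demand, the shortfall of the protection level is almost surely $\exp(-(1+o(1))\sqrt{2\log(1+\rho)\log k})$, and regret is $T^{1-o(1)}$ (Corollary 1).
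2. For the original discrete algorithm with a large number $S$ of demand values, the same law holds with high probability up to $S^{1-\varepsilon}$ flights. If $\rho<1$, slow learning continues with $1/(1-\rho)$ in place of $1+\rho$, until the relative shortfall reaches $S^{-1+\varepsilon}$ (Theorem 1).
3. If $\rho>1$, the slow phase ends. With high probability, the policy is within a bounded number of seats of the optimum after $O(S^2\log S)$ flights (Theorem 2).

The intuition is as follows. Suppose that the shortfall has been about $b$ for $s$ flights. Those sell-outs are reallocated just above their level, on top of the uncensored sales recorded there later. This double counting holds the shortfall near $b/(1+\rho)$ until the old sell-outs make up only a fraction of order $b$ of the data. That takes about $s/b$ flights. Iterating $(s,b)\mapsto(s/b,\,b/(1+\rho))$ gives the rate. The proof must also show that noise starts this cycle almost surely and does not break it.

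**Literature survey:** The closest work is Maglaras and Eren (2010), whose model and algorithm we use. Our references to it follow the working paper. To our knowledge, no rate of convergence has been established for this algorithm.

Van Ryzin and McGill (2000) adjust protection levels by stochastic approximation, and Huh et al. (2011) prove consistency of a Kaplan–Meier policy. For continuous demand with a density bounded away from zero, logarithmic regret is attainable and is the optimal order (Huh and Rusmevichientong 2009, Besbes and Muharremoglu 2013). The slowness found here is thus a property of the ME forecast. It also differs from the slowdown of stochastic approximation with too small a gain, where the rate remains polynomial (Chung 1954).

Besbes et al. (2022) study myopic Bayesian policies, and Mukherjee et al. (2026) study policies that sample completions of censored demand. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) analyze offline decisions, where the censoring levels are fixed in advance. Our effect comes from feedback between those levels and the forecast.

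The water-filling description in Lemma 1 is of a classical kind. Compare the lexicographically optimal base of Fujishige (1980), the egalitarian solution of Dutta and Ray (1989), and the taut string of DeStefano and Learned-Miller (2005). Our contribution is the analysis of the resulting dynamics.

## 2. Single-resource capacity control with two fare-classes

### 2.1 The full information benchmark

The fares are $p_1>p_2>0$, and $\gamma=1-p_2/p_1$. Let $X_1,X_2,\dots$ be independent with distribution function $F$ on $[0,1]$. At resolution $S<\infty$, high-fare demand on flight $k$ is $\lfloor SX_k\rfloor$. The *grid* is $\{0,1/S,\dots,1\}$, and the *cells* are the intervals $[j/S,(j+1)/S)$. We also allow $S=\infty$. In that case demand is $X_k$, the grid is $[0,1]$, and $1/S=0$.

**Assumption A:** Capacity covers the support of high-fare demand, and low-fare demand takes every unprotected seat.

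**Assumption B:** $F$ is continuous, $F(x^*)=\gamma$ for some $x^*\in(0,1)$, and $F$ is continuously differentiable near $x^*$ with $f:=F'(x^*)>0$.

Both assumptions hold throughout. The optimal protection level is $x^*$ if $S=\infty$, and $L^*=\lceil Sx^*\rceil-1$ seats otherwise. Define
$$u=\frac{1-\gamma}{1-x^*},\qquad \rho=\frac fu. \tag{1}$$

The support condition of Maglaras and Eren (their Assumption 2) requires every demand value up to $L^*$ to have probability above $1/S$. It holds for all large $S$ if, for example, $F$ has a density bounded below by a constant greater than one on $[0,x^*+d]$ for some $d>0$. Conversely, if it holds for all large $S$, then $f\ge1\ge u$. The case $\rho<1$ therefore lies outside their convergence theorem.

### 2.2 The repeated problem

On flight $k$ the seller uses a grid point $\ell_k$, which corresponds to $L^k=S\ell_k$ seats when $S$ is finite. The observation is censored if $X_k\ge\ell_k$. The *shortfall* is $e_k=x^*-\ell_k$. For $S=\infty$, the regret is
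$$R_T=p_1\sum_{k\le T}\int_{\ell_k}^{x^*}(\gamma-F(x))\,dx. \tag{2}$$

## 3. The policy based on Maximum Entropy distributions

The uncensored and censored counts below $x$ are
$$K_k(x)=\#\{i\le k:X_i<\ell_i,\ X_i<x\},\qquad J_k(x)=\#\{i\le k:X_i\ge\ell_i,\ \ell_i<x\}.$$
A reallocation of the censored observations is a nondecreasing function $G_k$ on the grid with $G_k(0)=0$, $G_k\le J_k$ and $G_k(1)=J_k(1)$. The resulting forecast is $F_k=(K_k+G_k)/k$.

For finite $S$, ME chooses $G_k$ to maximize the entropy of the cell probabilities of $F_k$. This is program (13)–(16) of Maglaras and Eren. For $S=\infty$, we take $G_k$ to be the greatest convex minorant of $J_k$ on $[0,1]$, which is the reallocation of largest differential entropy.

**Algorithm 1 (Maglaras and Eren).** Start with the uniform forecast. After flight $k$:

1. Compute $F_k$, interpolating linearly between grid points.
2. Find $y=\inf\{x:F_k(x)\ge\gamma\}$.
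3. Obtain $\ell_{k+1}$ by rounding $y$ at random to an adjacent grid point, with mean $y$.

Step 3 is their randomization between $L$ and $L+1$. We use only the following consequence, valid for grid points $x$:
$$F_k(x)\ge\gamma\ \Rightarrow\ \ell_{k+1}\le x,\qquad F_k(x)<\gamma\ \Rightarrow\ \ell_{k+1}\ge x. \tag{3}$$

Write $K_k(I)$ for the uncensored count in a cell $I$. All lemmas are proved in Appendix B.

**Lemma 1.** *There is a nonnegative, nondecreasing, right-continuous step function $W_k$ on $[0,1)$ whose steps begin and end at grid points where $G_k=J_k$. For grid points $a\le x$ and $V\ge0$, it has the following properties.*

*(i) If $W_k\le V$ on $[a,x)$, then $G_k(x)-G_k(a)\le V(x-a)$. If $S<\infty$, then also*
$$kF_k(x)-kF_k(a)\le\sum_{\text{cells }I\subset[a,x)}\max\{V/S,K_k(I)\}.$$

*(ii) If $W_k\ge V$ on $[a,x)$, then*
$$G_k(x)-G_k(a)\ge V(x-a)-\min\{1,V/S\}\,[K_k(x)-K_k(a)].$$

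We call $W_k$ the *water level*. By (ii), for grid points $x<x'$,
$$k[F_k(x')-F_k(x)]\ge W_k(x)(x'-x). \tag{4}$$
Taking $x'=1$ shows that $W_k\le ku$ on $[0,x]$ whenever $x\le x^*$ and $F_k(x)\ge\gamma$.

**Lemma 2.** *For $j\le k$ and grid points $x<1$, we have $G_k(x)\ge G_j(x)-k^2/(S(1-x))$.*

## 4. Rate of convergence of the ME policy

Section 4.1 isolates the randomness and solves the recursion described in the introduction. Section 4.2 proves pathwise bounds for a single update. Section 4.3 combines them.

### 4.1 Preliminaries

Fix $\varepsilon\in(0,1)$ and a small $\delta\in(0,\varepsilon)$. Put $f_\pm=(1\pm\delta)f$ and $v=(1-\delta)u$. Choose $U=[x^*-d,x^*+d]\subset(0,1)$ on which $f_-\le F'\le f_+$.

Constants, such as $C$, may depend on $F,\gamma,\varepsilon,\delta$ and on the fixed parameters of a lemma. They never depend on $k$, $S$, the variable $b$ below, or the sample path. We assume that $S$ exceeds a sufficiently large constant. Define
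$$E_k(x)=\#\{i\le k:X_i<x\},\qquad n_k(x)=\#\{i\le k:\ell_i\le x\},\qquad m_k(b)=n_k(x^*-b),$$
$$B_k(x)=\sum_{i\le k}(F(x)-F(\ell_i))^+,\qquad \psi_k=\sqrt{\log(k+1)/k},\qquad \omega_k=\psi_k+1/S.$$
Thus $m_k(b)$ counts the flights with shortfall at least $b$.

**Lemma 3.** *There is a constant $C$ such that, with $r_k=Ck\psi_k$ and $k_S=CS\log S$, the following hold on an event $\Omega$ of probability at least $1-\varepsilon/2$. For all $k\ge1$ and $x\in[0,1]$,*
$$|E_k(x)-kF(x)|\le r_k,\qquad |K_k(x)-kF(x)+B_k(x)|\le r_k, \tag{5}$$
$$J_k(x)\ge(1-F(x))\,n_k(x-1/k)-r_k. \tag{6}$$
*If $S<\infty$ and $k\ge k_S$, every cell in $U$ contains between $(1-\delta)f_-k/S$ and $(1+\delta)f_+k/S$ of $X_1,\dots,X_k$.*

**Lemma 4.** *Fix $A>0$, $\lambda,\lambda'>1$, an integer $s_0\ge1$, and $b_0>0$ sufficiently small in terms of $A,\lambda,\lambda'$. For $M\in[1,\infty]$, define*
$$s_{n+1}=\lceil As_n/b_n\rceil,\qquad b_{n+1}=b_n/\lambda_n,$$
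*where $\lambda_n=\lambda$ if $s_{n+1}\le M$, and $\lambda_n=\lambda'$ otherwise. Then $\psi_{s_n}/b_n$ is nonincreasing. Moreover, for $s_n\le k\le s_{n+1}$, and uniformly in $M$,*
$$\log^2(1/b_n)=2\log\lambda\,\log(k\wedge M)+2\log\lambda'\,\log^+(k/M)+O(1+\sqrt{\log k}).$$

### 4.2 Analysis of a single update

All statements in this subsection hold on $\Omega$. The first shows that the shortfall contracts once old observations have been sufficiently diluted.

**Lemma 5.** *(i) For each $\sigma>0$ there is a constant $s$ such that $e_i\le\sigma$ for all $i>s$.*

*(ii) Let $1<\lambda<1+f_-/u$. There is a constant $A$ such that $e_{k+1}\le b/\lambda$ whenever $b\le d/2$, $e_i\le b$ for all $i>s$, and $\max\{s/k,\omega_k\}\le b/A$.*

*(iii) If $(1+\delta)f_+\le u$ and $k\ge k_S$, then (ii) holds for each $1<\lambda<(1-f_-/u)^{-1}$.*

**Lemma 6.** *(i) For each $\sigma>0$, we have $B_k(a)\le\sigma J_k(a)+Ck\omega_k$ for all $a\in[x^*-d,x^*]$.*

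*(ii) For each $v'\in(0,u)$, we have $J_k(a)\ge kv'(a-x^*)-Ck\omega_k$ for all $a\in[0,1]$.*

The next three lemmas show that old observations prevent faster progress. Say that $(k,b)$ is *anchored* if
$$C_1\omega_k\le b\le d/2\qquad\text{and}\qquad m_k(b)\ge C_1kb.$$
Each lemma holds once the constant $C_1$ is sufficiently large.

**Lemma 7.** *If $(k,b)$ is anchored, then every grid point $x\in[x^*-b+1/k,\,x^*]$ with $F_k(x)<\gamma$ has $W_k(x)\ge kv$.*

**Lemma 8.** *Fix $\theta\in[0,1]$ and $\lambda>1$ with $(v-\theta f_+)(\lambda-1)>f_+$. If $(k,b)$ is anchored and*
$$\min\{1,\ ku/S+m_k(b/\lambda)/k\}\le\theta,$$
*then $e_{k+1}\ge b/\lambda$.*

**Lemma 9.** *Let $\kappa=v/(4f_+)$. Suppose that $(k,b)$ is anchored, $k/S\le b/C_1$, and $e_{j+1}\ge b$ for some $j\in[k/(1+\kappa),k]$. Then $e_{k+1}\ge b/2$.*

### 4.3 Proof of the rates

Define $H=H(k,S)\ge0$ by
$$H^2=\begin{cases}2\log(1+\rho)\log k,&k\le S,\\[2pt] 2\log(1+\rho)\log S+2\log\frac1{1-\rho}\,\log\frac kS,&k>S\text{ and }\rho<1.\end{cases} \tag{7}$$
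Call $k$ *admissible* if $k\le S^{1-\varepsilon}$, or if $\rho<1$ and $H\le(1-\varepsilon)\log S$. When $S=\infty$, every $k$ is admissible.

**Theorem 1.** *Under Assumptions A and B, for each $\varepsilon\in(0,1)$ there is a $k_0$ with the following property. For every $S\ge k_0$, including $S=\infty$, with probability at least $1-\varepsilon$, all admissible $k\ge k_0$ satisfy*
$$\exp(-(1+\varepsilon)H)\ \le\ e_{k+1}\ \le\ \sup_{i>k}e_i\ \le\ \exp(-(1-\varepsilon)H).$$

**Proof:** We apply Lemma 4 twice, with $M=S^{1\pm\delta}$. Each time, $\lambda\to1+\rho$ and $\lambda'\to1/(1-\rho)$ as $\delta\to0$. If $\rho\ge1$, we instead set $\lambda'=\lambda$.

Replacing $S$ by $M$ in (7) changes $H^2$ by a relative amount $O(\delta)$. We can therefore fix $\delta$ so that, for all large admissible $k$ with $s_n\le k\le s_{n+1}$,
$$(1-\varepsilon/2)H\le\log(1/b_n)\le\log(1/b_{n+1})\le(1+\varepsilon/2)H. \tag{8}$$
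The values of $A,b_0,s_0$ affect only how large $k$ must be. Admissibility and (8) give $b_{n+1}\ge S^{\varepsilon/2-1}$ for large $S$. Hence $1/S$ is smaller than any required constant multiple of $b_0,\dots,b_{n+1}$.

*Step 1: the upper bound.* Take $M=S^{1+\delta}\ge k_S$ and
$$\lambda=1+(1-\delta)f_-/u,\qquad \lambda'=(1-(1-\delta)f_-/u)^{-1}\ \text{ if }\rho<1.$$
Take $A$ from Lemma 5 and $b_0$ small. By Lemma 5(i), there is a constant $s_0$ with $e_i\le b_0$ for $i>s_0$ and $\psi_{s_0}\le b_0/(2A)$.

For $k\ge s_{n+1}$, both $s_n/k$ and $\omega_k$ are at most $b_n/A$. Lemma 5(ii)–(iii) and induction give $e_i\le b_n$ for all $i>s_n$. Together with (8), this proves the upper bound on $\Omega$.

*Step 2: noise produces a run of low levels.* Let $\mathcal A_t$ be the event
$$E_i(x^*-t^{-1/2})\ge\gamma i+\sqrt t\quad\text{for all }t\le i\le2t.$$
Let $Z_i$ be the centered version of this count. For large $t$, the event $\mathcal A_t$ occurs if $Z_t\ge(2+2f_+)\sqrt t$ and $\max_{t\le i\le2t}|Z_i-Z_t|\le\sqrt t$. These two events are independent. The central limit theorem and Kolmogorov's inequality give $\liminf_t\mathbb P(\mathcal A_t)>0$.

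The event that infinitely many $\mathcal A_t$ occur thus has positive probability. It is invariant under finite permutations of the $X_i$, so it has probability one. Given a large constant $t_1$, choose $t_2$ so that some $\mathcal A_t$ with $t\in[t_1,t_2]$ occurs with probability at least $1-\varepsilon/4$. We take $S$ large relative to $t_2$.

Let $x_t$ be $x^*-t^{-1/2}$ rounded up to the grid, and let $Y_i=E_i(x_t)-K_i(x_t)$. Then $Y_i$ is a sum of indicators whose conditional means sum to $B_i(x_t)$, so $\exp(Y_i-2B_i(x_t))$ is a supermartingale. By Markov's inequality, outside an event of probability $\sum_{t\ge t_1}\exp(-\sqrt t/2)\le\varepsilon/4$,
$$Y_{2t}\le2B_{2t}(x_t)+\sqrt t/2\quad\text{for all }t\in[t_1,t_2].$$
From now on we work on the intersection of these events with $\Omega$, and fix a $t\in[t_1,t_2]$ for which $\mathcal A_t$ occurs. We claim that
$$m_{2t+1}(t^{-1/2}/2)\ge\sqrt t\,\log^4t. \tag{9}$$

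If $F_i(x_t)\ge\gamma$ for all $i\in[t,2t]$, then (3) gives $n_{2t+1}(x_t)>t$. Otherwise $K_i(x_t)<\gamma i$ for some such $i$. Then $Y_{2t}>\sqrt t$, and so $B_{2t}(x_t)>\sqrt t/4$. Step 1 gives $F(\ell_i)\ge\gamma-\log^{-5}t$ for $i>t^{1/4}$. Hence
$$\sqrt t/4<t^{1/4}+n_{2t}(x_t)\log^{-5}t.$$
Since $x_t\le x^*-t^{-1/2}/2$, both cases imply (9) when $t_1$ is large.

*Step 3: low levels perpetuate themselves.* Now take $M=S^{1-\delta}$ and
$$\lambda=1+\frac{(1+\delta)f_+}{v-3\delta f_+},\qquad \lambda'=1+\frac{(1+\delta)f_+}{v-f_+}\ \text{ if }\rho<1.$$
Lemma 8, with $\theta=3\delta$ and $\theta=1$ respectively, gives two rules for anchored $(k,b)$:

- (a) If $k\le M$ and $m_k(b/\lambda)\le2\delta k$, then $e_{k+1}\ge b/\lambda$.
- (b) If $\rho<1$, then $e_{k+1}\ge b/\lambda'$.

Let $b=t^{-1/2}/2$ and $N=\lceil t\log^3t\rceil$. For $k\in[N,2N]$ we have $\psi_k/b=O(1/\log t)$, while (9) shows that $m_k(b)/(kb)$ is at least of order $\log t$. These pairs $(k,b)$ are therefore anchored.

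Put $b_0=b/\lambda$. Some $s_0\in[N,2N]$ satisfies $m_{s_0}(b_0)\ge\delta s_0$. If not, rule (a) would apply throughout and give $m_{2N}(b_0)\ge N$, a contradiction. Also $C_1\psi_{s_0}\le b_0/2$ when $t_1$ is large.

Start Lemma 4 from $(s_0,b_0)$, with $A=\delta/(2C_1)$. There are finitely many possible starting pairs, so (8) holds uniformly over them. We show by induction that, up to the last admissible $k$,
$$(k,b_n)\text{ is anchored and }\ m_k(b_{n+1})\ge\delta k\qquad\text{for }s_n\le k\le s_{n+1}. \tag{10}$$

Suppose that $m_{s_n}(b_n)\ge\delta s_n$. For $k\le s_{n+1}\le2As_n/b_n$, we then have $m_k(b_n)\ge C_1kb_n$. The condition $C_1\omega_k\le b_n$ follows from the monotonicity in Lemma 4. This proves anchoring.

The second assertion holds at $k=s_n$. Suppose that it holds at $k$. If $m_k(b_{n+1})>2\delta k$, it also holds at $k+1$. Otherwise rule (a) or (b), according to the value of $\lambda_n$, gives $e_{k+1}\ge b_{n+1}$, and again it holds at $k+1$. When $\rho\ge1$, admissible $k$ satisfy $k\le M$, so rule (a) suffices. This proves (10).

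*Step 4: the lower bound at every flight.* If $\rho<1$, then (10) and rule (b) give $e_{k+1}\ge b_n/\lambda'$.

If $\rho\ge1$, put $b=b_{n+1}$. By (10), $m_i(b)\ge\delta i$ for all $s_0\le i\le k$. In particular, $e_{j+1}\ge b$ for some $j\in[\delta k/2,k]$. Join $j$ to $k$ by a bounded number of integers whose successive ratios are at most $1+\kappa$. Apply Lemma 9 at these times with $b,b/2,b/4,\dots$. Its hypotheses hold for large $k$: by (8), $b$ tends to zero and equals $k^{-o(1)}$, whereas $\omega_i+i/S\le k^{-c}$ on $[\delta k/2,k]$ for some $c>0$. Hence $e_{k+1}\ge b_{n+1}/C$.

In both cases, (8) completes the proof. $\square$

**Corollary 1.** *Let $S=\infty$. Almost surely, $\ell_k<x^*$ for all large $k$, and*
$$\frac{-\log e_k}{\sqrt{\log k}}\to\sqrt{2\log(1+\rho)},\qquad R_T=T\exp\Big(-(1+o(1))\sqrt{8\log(1+\rho)\log T}\Big).$$

**Proof:** Let $\varepsilon\to0$ in Theorem 1. The $k$th term of (2) is asymptotic to $p_1fe_k^2/2$. For each $c>0$, the function $\exp(-c\sqrt{\log k})$ is slowly varying, so its sum over $k\le T$ is asymptotic to $T\exp(-c\sqrt{\log T})$. $\square$

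When $\rho>1$, uncensored sales eventually fill the cells near $x^*$ above the water level, and the double counting stops.

**Theorem 2.** *Under Assumptions A and B, suppose that $\rho>1$. For each $\varepsilon\in(0,1)$ there is a $C$ such that, for every finite $S\ge C$, with probability at least $1-\varepsilon$,*
$$e_{k+1}\le C\omega_k\ \ \text{for all }k\ge CS\log S,\qquad |L^{k+1}-L^*|\le C\Big(1+\frac{S^2\log S}{k}\Big)\ \ \text{for all }k\ge1.$$

**Proof:** Choose $\delta$ with $(1-\delta)f_-\ge u$, and work on $\Omega$. The second bound is trivial for $k<k_S$, so let $k\ge k_S$.

Let $a$ be the smallest grid point in $U$. Lemma 5(i) gives $J_k(a)\le C$. Every cell in $U$ contains at least $ku/S$ of the $X_i$, and also at least $K_k(I)$ of them. If a grid point $x\in[a,x^*]$ has $F_k(x)\ge\gamma$, then (4) and Lemma 1(i) give
$$\gamma k\le K_k(a)+J_k(a)+E_k(x)-E_k(a)\le kF(x)+r_k+C.$$
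This forces $x^*-x\le C\psi_k$. By (3), $e_{k+1}\le C\omega_k$.

Put $\tilde\omega=\omega_k+k_S/k$. Summing the bound just proved gives $B_k(x^*)\le Ck\tilde\omega$, so $K_k(x^*)\ge\gamma k-Ck\tilde\omega$. Let $z$ be a large constant multiple of $\tilde\omega$. Let $x$ be $x^*+z$ rounded up, and let $x'$ be $x+z$ rounded up. We show that $\ell_{k+1}\le x'$, which is trivial if $x'\ge1$.

If $W_k(x)\ge kv$, then (4) gives $F_k(x')\ge\gamma-C\tilde\omega+vz\ge\gamma$. Otherwise, let $a'$ be the right endpoint of the step containing $x$. Lemmas 1(i) and 6(ii) give
$$G_k(x)\ge J_k(a')-kv(a'-x)\ge kvz-Ck\omega_k,$$
so $F_k(x)\ge\gamma$. In both cases (3) applies, and we obtain $|e_{k+1}|\le C\tilde\omega$.

Finally, $\psi_k\le C(1/S+S\log S/k)$. This follows from the arithmetic-geometric mean inequality for $k\le S^3$, and is immediate for $k>S^3$. Multiplying by $S$ proves the second bound. $\square$

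**Corollary 2.** *Fix $\beta\in(0,1)$, and let $T_\beta=\sup\{k:L^k<L^*-S^\beta\}$. As $S\to\infty$:*

*(i) If $\rho>1$, then $T_\beta=O_{\mathbb P}(S^{\max\{1,\,2-2\beta\}}\log S)$.*

*(ii) If $\rho<1$, then*
$$\frac{\log T_\beta}{\log^2S}\to\frac{(1-\beta)^2}{2\log\frac1{1-\rho}}\quad\text{in probability.}$$

**Proof:** We have $L^*-L^k=Se_k+O(1)$. Part (i) follows from the first bound of Theorem 2. For (ii), apply Theorem 1 at values of $k$ for which $H/\log S$ is slightly below and slightly above $1-\beta$. $\square$

The numerical example of Maglaras and Eren has $\rho\approx9$. The fast convergence they observed is consistent with Theorem 2.

## 5. Extensions

### 5.1 Other entropies and larger supports

The proof of Lemma 1 uses only the fact that equalizing two cell probabilities increases the objective. Both theorems therefore hold when Shannon entropy is replaced by $\sum_j\phi(p_j)$, for any continuous strictly concave $\phi$.

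Overstating the upper end of the support increases $\rho$. This can move a discrete instance into the range of Theorem 2. With continuous demand it changes only the constant in Corollary 1, and the regret remains $T^{1-o(1)}$.

### 5.2 Discarding old sales

The same forecast learns quickly if it is given only recent data. Let $S=\infty$, and group flights into batches, in the spirit of the stages of Besbes and Muharremoglu (2013). Batch $n$ has $N_n=\lceil\exp(n/\log(n+2))\rceil$ flights and uses a single level $z_n$. Let $z_{n+1}$ be the $\gamma$-fractile of the ME forecast fitted to batch $n$ alone.

**Proposition 1.** *Under Assumptions A and B, this policy has $R_T=O(\log T\,(\log\log T)^2)$ almost surely.*

**Proof:** Let $\hat F_n$ be the empirical distribution of the $X_i$ in batch $n$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, almost surely $\|\hat F_n-F\|_\infty\le\xi_n:=\sqrt{\log n/N_n}$ for all large $n$. The forecast equals $\hat F_n$ up to $z_n$ and is linear above it. Put $g_n=x^*-z_n$.

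If the forecast reaches $\gamma$ by $z_n$, then $|g_{n+1}|\le C\xi_n$. Otherwise $g_n\ge-C\xi_n$, and
$$z_{n+1}-z_n=(1-z_n)\frac{(\gamma-F(z_n))^+}{1-F(z_n)}+O(\xi_n).$$
By Assumption B, the main term lies between $cg_n^+$ and $Cg_n^+$ for some $c\in(0,1)$. In both cases,
$$g_{n+1}^+\le(1-c)g_n^++C\xi_n,\qquad |g_{n+1}|\le C(g_n^++\xi_n).$$
Since $\xi_{n+1}/\xi_n\to1$, we get $|g_n|=O(\xi_n)$. Batch $n$ therefore contributes $O(N_n\xi_n^2)=O(\log n)$ to the regret. The first $T$ flights meet $O(\log T\log\log T)$ batches. $\square$

## 6. Concluding remarks

Under our assumptions, ME uncensoring with continuous demand converges to the right protection level, but more slowly than any power of the number of flights. The cause is the pooling of sell-outs recorded at different levels. For finely discretized demand, the parameter $\rho$ separates polynomial from quasi-polynomial learning times.

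Three discrete regimes remain open. We do not treat $\rho=1$ beyond $S^{1-\varepsilon}$ flights. For $\rho>1$, we do not describe the transition between $S^{1-\varepsilon}$ and $CS\log S$ flights. For $\rho<1$, we do not follow the policy through its last $S^{o(1)}$ seats.

## A. Standard results

Besides the central limit theorem, we use the following facts.

- *Azuma:* a sum of $k$ martingale differences bounded by one exceeds $z$ in absolute value with probability at most $2\exp(-z^2/2k)$.
- *Chernoff:* for $\delta\in(0,1)$, a binomial variable with mean $\mu$ differs from $\mu$ by more than $\delta\mu$ with probability at most $2\exp(-\delta^2\mu/3)$.
- *Kolmogorov:* partial sums of independent centered variables satisfy $\mathbb P(\max_{i\le k}|Z_i|>z)\le\operatorname{Var}(Z_k)/z^2$.
- *Dvoretzky–Kiefer–Wolfowitz, with Massart's constant:* for $N$ independent samples from $F$, $\mathbb P(\|\hat F-F\|_\infty>z)\le2\exp(-2Nz^2)$.
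- *Hewitt–Savage:* an event invariant under finite permutations of an i.i.d. sequence has probability zero or one.

## B. Proofs

**Proof of Lemma 1:** For $S=\infty$, let $W_k$ be the right derivative of $G_k$. Since $J_k$ is a left-continuous nondecreasing step function, its greatest convex minorant is piecewise linear and touches it at every vertex, including $0$ and $1$. Both claims follow.

For finite $S$, cut $[0,1]$ into blocks at the grid points where $G_k=J_k$. Let $P_I$ be $k$ times the forecast probability of cell $I$. Call $I$ wet if it receives reallocated mass. A small amount of mass can feasibly move from a wet cell $I$ to any cell $I'$ that lies to its right or in its own block. By strict concavity, optimality forces $P_I\le P_{I'}$.

The wet cells of a block thus share one value of $P_I$. Define $W_k$ on that block as $S$ times this value. A block without wet cells inherits the level of its left neighbor, or zero if it is the first block. Then $W_k$ is nondecreasing, and $P_I=\max\{W_k/S,K_k(I)\}$ in every cell.

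The mass reallocated to $I$ is therefore $(W_k/S-K_k(I))^+$, which gives (i). For (ii), sum the inequality $(z-n)^+\ge z-\min\{1,z\}n$, valid for $z\ge0$ and integers $n\ge0$. $\square$

**Proof of Lemma 2:** Let $[a,a')$ be the step of $W_k$ containing $x$, and let $V$ be its level. By (4), $V\le k/(1-x)$. Note that $G_j\le J_j\le J_k$, and that $J_k=G_k$ at $a$ and $a'$. If $W_j(x)\le V$, Lemma 1 gives
$$G_j(x)\le G_k(a)+V(x-a)\le G_k(x)+Vk/S.$$
Otherwise it gives
$$G_j(x)+V(a'-x)-Vk/S\le G_j(a')\le G_k(a')\le G_k(x)+V(a'-x).\qquad\square$$

**Proof of Lemma 3:** The level $\ell_i$ is chosen before $X_i$ is drawn, and $kF(x)-B_k(x)=\sum_{i\le k}F(x\wedge\ell_i)$. For fixed $x$, both differences in (5) are therefore martingales. For each $k$, apply Azuma's inequality at $k+1$ points with $F(x)\in\{0,1/k,\dots,1\}$. Monotonicity extends the bounds to all $x$, at an additive cost of one.

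For (6), apply the same inequality to
$$\sum_{i\le k}\mathbf 1\{\ell_i\le y\}\big(\mathbf 1\{X_i\ge\ell_i\}-1+F(\ell_i)\big),\qquad y\in\{0,1/k,\dots,1\}.$$
Given $x>0$, use the point $y\in[x-1/k,x)$. The case $x=0$ is trivial. For large $C$, all these failure probabilities sum over $k$ to at most $\varepsilon/4$.

By Chernoff's bound, the last assertion fails with probability at most $2S\sum_{k\ge k_S}\exp(-\delta^2f_-k/3S)$. This is also at most $\varepsilon/4$ for large $C$. $\square$

**Proof of Lemma 4:** For $R\ge1$ we have $\psi_{Rs}^2\le\psi_s^2(1+\log_2R)/R$. Since $s_{n+1}/s_n\ge A/b_0$ is large, the first claim follows.

Put $h_i=\log(1/b_i)$ and $\tau_i=\log s_i$. Then $h_{i+1}-h_i=\log\lambda_i$ and $\tau_{i+1}-\tau_i=h_i+O(1)$. Hence $h_i\asymp i+1$ and $n=O(1+\sqrt{\log k})$. Moreover,
$$h_{i+1}^2-h_i^2=2\log\lambda_i\,(\tau_{i+1}-\tau_i)+O(1).$$
Sum over $i<n$. The initial values, the one step that may straddle $M$, and the difference $\log k-\tau_n$ each contribute $O(n+1)$. $\square$

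**Proof of Lemma 5:** Let $a\le x\le x^*$ be grid points, and suppose that $\ell_i\ge a$ for all $i>s$. Then $J_k(a)\le s$. If $F_k(x)\ge\gamma$, then (4), (5) and Lemma 1(i) give
$$\gamma\le F(x)+u(x-a)+(s+r_k)/k. \tag{11}$$
Whenever (11) fails, (3) gives $\ell_{k+1}\ge x$.

(i) We may assume $\sigma<x^*$. Let $g=\gamma-F(x^*-\sigma/2)>0$. Move from $0$ to a grid point in $[x^*-\sigma,x^*-\sigma/2]$ in a bounded number of steps between grid points, each of length at most $g/(2u)$. At each step, (11) fails once $(s+r_k)/k<g/2$. Induction over the steps proves the claim.

(ii) Round $x^*-b$ down to obtain $a$, and round $x^*-b/\lambda$ up to obtain $x$. For large $A$, both lie in $[x^*-d,x^*]$, and
$$\gamma-F(x)-u(x-a)\ge b\,[f_-/\lambda-u(1-1/\lambda)]-C/S.$$
The bracket is positive, so (11) fails when $A$ is large.

(iii) Now $K_k(I)\le ku/S$ for every cell in $U$. The second bound in Lemma 1(i) gives (11) with $F(a)$ in place of $F(x)$. The bracket becomes $f_--u(1-1/\lambda)$, which is positive. $\square$

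**Proof of Lemma 6:** (i) By Lemma 5(i), there is a constant $s$ such that $\ell_i\ge x^*-d$ and $F(\ell_i)\ge\gamma-\sigma(1-\gamma)$ for all $i>s$. The first $s$ terms of $B_k(a)$ contribute at most $s$. Later terms with $\ell_i>a-1/k$ contribute at most $f_+/k$ each. Each remaining term is at most $\sigma(1-\gamma)$, and by (6) there are at most $(J_k(a)+r_k)/(1-\gamma)$ of them.

(ii) Put $\varphi(z)=f_-z/(f_-z+\sigma)$. Since $v'(1-x^*)<1-\gamma$, we can choose $z_0\in(0,d]$ and then $\sigma>0$ so that
$$(1-F(x^*+z_0))\,\varphi(z_0)\ge v'(1-x^*).$$
Take a constant $s$ with $F(\ell_i)\ge\gamma-\sigma$ for all $i>s$.

Let $x>x^*$ be a grid point, and let $\Delta=F(x)-\gamma$. If $j\ge1$ and $\ell_{j+1}>x$, then (3) and (5) give
$$\gamma j>K_j(x)\ge\gamma j+\Delta(j-n_j(x))-\sigma n_j(x)-s-r_j.$$
Apply this to the last such $j<k$. If there is none, then $k-n_k(x)\le1$. In either case,
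$$\Delta(k-n_k(x))\le\sigma n_k(x)+s+r_k+1,$$
so $n_k(x)\ge k\Delta/(\Delta+\sigma)-Ck\omega_k$.

For $0\le z\le z_0$, let $x$ be $x^*+z-1/k$ rounded down, and apply (6) at $x^*+z$. Since $\varphi$ is Lipschitz and concave,
$$J_k(x^*+z)\ge k(1-F(x^*+z_0))\varphi(z)-Ck\omega_k\ge kv'(1-x^*)\frac z{z_0}-Ck\omega_k.$$
If no such $x>x^*$ exists, then $z\le C\omega_k$ and this bound is trivial. As $z_0\le1-x^*$, the claim follows for $z\le z_0$. For $z>z_0$, use $J_k(x^*+z)\ge J_k(x^*+z_0)$. For $a\le x^*$ there is nothing to prove. $\square$

**Proof of Lemma 7:** Suppose that $W_k(x)<kv$, and let $a>x$ be the right endpoint of the step containing $x$. Then $G_k(x)\ge J_k(a)-kv(a-x)$. Choose $v'\in(v,u)$, and define $\sigma>0$ by $1-2\sigma=v/v'$. Lemma 6 gives
$$B_k(x)\le\sigma J_k(a)+Ck\omega_k,\qquad kv(a-x^*)\le(1-2\sigma)J_k(a)+Ck\omega_k.$$
Combining these bounds with (5),
$$kF_k(x)-\gamma k\ge\sigma J_k(a)-k(f_++v)b-Ck\omega_k.$$
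By (6), $J_k(a)\ge J_k(x)\ge(1-\gamma)m_k(b)-r_k$. For large $C_1$ the right side above is positive, which contradicts $F_k(x)<\gamma$. $\square$

**Proof of Lemma 8:** Let $x$ be $x^*-b/\lambda$ rounded down. By (3), it suffices to rule out $F_k(x)<\gamma$. In that case Lemma 7 gives $W_k(x)\ge kv$.

Let $a$ be the larger of the left endpoint of the step containing $x$ and the smallest grid point in $U$. Then $G_k(a)\ge J_k(a)-C$. Indeed, in the first case $G_k(a)=J_k(a)$, and in the second $J_k(a)\le C$ by Lemma 5(i). With $\theta_0=\min\{1,kv/S\}$, Lemma 1(ii) gives
$$kF_k(x)\ge K_k(a)+(1-\theta_0)[K_k(x)-K_k(a)]+J_k(a)+kv(x-a)-C.$$
By (5) and Lemma 6(i),
$$K_k(a)\ge kF(a)-\tfrac12J_k(a)-Ck\omega_k,\qquad K_k(x)-K_k(a)\ge(k-n_k(x))(F(x)-F(a))-2r_k.$$
Since $n_k(x)\le m_k(b/\lambda)$, the hypothesis implies $(1-\theta_0)(1-n_k(x)/k)\ge1-\theta$. Therefore
$$F_k(x)-\gamma\ge-f_+b/\lambda+(v-\theta f_+)(x-a)+\frac{J_k(a)}{2k}-C\omega_k.$$

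If $a\ge x^*-b+1/k$, then (6) gives $J_k(a)\ge(1-\gamma)C_1kb-r_k$, and the right side is positive for large $C_1$. Otherwise $x-a\ge b(1-1/\lambda)-C\omega_k$. The right side is then at least
$$\frac b\lambda\big[(v-\theta f_+)(\lambda-1)-f_+\big]-C\omega_k,$$
which is again positive for large $C_1$. Both cases contradict $F_k(x)<\gamma$. $\square$

**Proof of Lemma 9:** Let $x$ be $x^*-b+1/k$ rounded up, and let $x'$ be $x^*-b/2$ rounded down. Then $x'-x\ge b/2-C\omega_k>0$. By (3), it suffices to show $F_k(x')\ge\gamma$, so we may assume $F_k(x)<\gamma$.

Increase $j$ to the last index at most $k$ with $\ell_{j+1}<x$. By (3), $F_j(x)\ge\gamma$, so $j<k$. Since $\ell_i\ge x$ for $j+2\le i\le k$, (5) gives
$$K_k(x)-K_j(x)\ge(k-j)(\gamma-f_+b)-2r_k-1.$$
Together with Lemma 2 and $k-j\le\kappa k$, this yields
$$F_k(x)\ge\gamma-vb/4-C(\omega_k+k/S).$$
Lemma 7 gives $W_k(x)\ge kv$. By (4), $F_k(x')\ge\gamma+vb/4-C(\omega_k+k/S)$, which is at least $\gamma$ for large $C_1$. $\square$
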